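\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbf{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Convergence rates of the multiobjective proximal gradient method for convex objectives with non-convex smooth parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a single convex objective, the proximal gradient method has rate $O(1/k)$ even if the smooth part of the objective is not convex. Tanabe et al.\ (Optim Lett 17:333--350, 2023) stated the same rate for several convex objectives, with a proof that needs convex smooth parts. We ask what the rate is when only the objectives themselves are convex, and find that it is polynomially slower as soon as there are two of them. With step size $1/\ell$ and Lipschitz constant $L$, the dimension-free worst case of the merit function has order $k^{-1+\Theta(L^2/\ell^2)}$, and the best choice of $\ell>L$ gives exactly $\Theta(\sqrt{\log k}/k)$. For concave smooth parts and arbitrarily many objectives, we determine the exponent: the worst case is $\Theta(k^{-2s/(1+s^2)})$ with $s=\sqrt{4+2L/\ell}-1$. This exponent is approached by problems whose number of objectives does not depend on $k$.
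\end{abstract}

\section{Introduction}
We are concerned with the composite multiobjective problem
\begin{equation}\label{MOP}
\min_{x\in\R^n}\ F(x)=(F_1(x),\dots,F_m(x))^\top,\qquad F_i=f_i+g_i,
\end{equation}
in which each $f_i\colon\R^n\to\R$ has an $L$-Lipschitz gradient and each $g_i\colon\R^n\to\R\cup\{\infty\}$ is closed, proper, and convex.

The multiobjective proximal gradient method~\cite{TFY19} extends the steepest descent method~\cite{FS00} to~\eqref{MOP}. Its rates were obtained by Tanabe, Fukuda, and Yamashita~\cite{TFY23} in terms of the merit functions of~\cite{TFYmerit}, and they agree with the scalar ones. In particular, \cite[Theorem~5.2]{TFY23} states that if every $F_i$ is convex and $\ell>L$, then
\begin{equation}\label{known}
u_0(x^k)\le\frac{\ell R}{2k}.
\end{equation}
Here $u_0$ is a merit function, $1/\ell$ is the step size, and $R$ is a squared distance from $x^0$ to the relevant Pareto points. The proof uses the convexity of each $f_i$, and it is valid in that case. The later convex analyses that we know of, such as~\cite{BMPS,CTY24,MIY26}, also take the smooth parts to be convex.

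However, the convexity of $F_i$ is a property of the problem, whereas that of $f_i$ depends on the splitting. For instance, if $f_i$ is concave, the method is a proximal difference-of-convex (DC) algorithm; see~\cite{TDN} for multiobjective methods of this kind. When $m=1$, the distinction does not affect the order of convergence. The iteration is then a Bregman proximal point method for $F_1$, and the argument of Chen and Teboulle~\cite{CT93} gives~\eqref{known} with $\ell+L$ in place of $\ell$. It is therefore natural to ask what the rate is for $m\ge2$ when only the $F_i$ are convex. To our knowledge, this question has not been studied.

We show that the scalar and multiobjective rates are different in this setting. Let $W_k$ be the supremum of $u_0(x^k)/R$ over all such problems with $m$ objectives, in all dimensions. For every $m\ge2$ and $\ell\ge L$, we prove that
\[
\frac{\ell}{72}\,k^{-1+L^2/(18\ell^2)}\le W_k\le 25\,\ell\,k^{-1+L^2/(2\ell^2+L^2)}.
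\]
Thus~\eqref{known} fails under its stated hypothesis for every admissible step size, whatever constant replaces $1/2$, while the rate $O(k^{-2/3})$ always holds. Tuning $\ell$ to the number of iterations gives exactly $\Theta(L\sqrt{\log k}/k)$. Moreover, for concave $f_i$ and unrestricted $m$, the worst case has the exact order
\[
k^{-2s/(1+s^2)},\qquad s=\sqrt{2\kappa+2}-1,\qquad\kappa=1+L/\ell.
\]

The loss has two sources. First, each objective has its own Bregman kernel, and the subproblem switches between them. Variable metric analyses such as~\cite{CV14} exclude this by limiting the variation of the metric. Switching between two fixed kernels already lowers the exponent to the Kantorovich constant $2\sqrt\kappa/(1+\kappa)$. This effect resembles that of relative gradient errors, for which rates in the gradient norm are given in~\cite{VG25} and an error-dependent obstruction to the accelerated rate is given in~\cite{VG26}, although our iteration is exact. Second, $u_0$ can be governed by objectives that are inactive in the subproblem and decrease more slowly than the active one. This effect has no scalar counterpart, and it makes the true exponent strictly smaller than the Kantorovich constant.

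The paper is organized in the following way. Section~\ref{sec:pre} fixes the notation and recalls the merit function. Section~\ref{sec:method} describes the method and the problem classes. We prove the convergence rates in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conc} contains concluding remarks.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the inner product and norm of $\R^n$ or of a real Hilbert space, $\partial$ for the convex subdifferential, and $t_+=\max\{t,0\}$. Inequalities between vectors are componentwise, and $\dom F=\bigcap_i\dom F_i$. For a differentiable function $h$, let
\[
B_h(y,x)=h(y)-h(x)-\ip{\nabla h(x)}{y-x}.
\]
We say that $h$ has \emph{curvature in} $[a,b]$ if $h-\frac a2\norm{\cdot}^2$ and $\frac b2\norm{\cdot}^2-h$ are convex. We need the following interpolation theorem. Its version for finite sets, and its use in building worst-case instances, are found in~\cite{THG17}.

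\begin{theorem}[{\cite[Proposition~2.1 and Theorem~2.4]{ALM18}}]\label{thm:interp}
Let $S$ be a subset of a Hilbert space and $c>0$. Values $h(x)$ and vectors $G(x)$, $x\in S$, are the values and gradients of a function with curvature in $[0,c]$ if and only if
\[
h(y)-h(x)-\ip{G(x)}{y-x}\ge\frac1{2c}\norm{G(y)-G(x)}^2\quad\text{for all }x,y\in S.
\]
\end{theorem}

\subsection{Pareto optimality and the merit function}
A point $x$ is \emph{weakly Pareto optimal} if no $y$ satisfies $F(y)<F(x)$. The set $X^*$ of these points is the zero set of the nonnegative merit function~\cite{TFYmerit}
\[
u_0(x)=\sup_{y\in\dom F}\min_i\{F_i(x)-F_i(y)\}.
\]
Throughout, the starting point $x^0\in\dom F$ satisfies the condition below.

\begin{assumption}[{\cite[Assumption~5.1]{TFY23}}]\label{asm}
Let $\Omega=\{x\mid F(x)\le F(x^0)\}$. Each $x\in\Omega$ admits an $x^*\in X^*$ with $F(x^*)\le F(x)$, and
\[
R=\sup_{F^*\in F(X^*\cap\Omega)}\ \inf_{x\in F^{-1}(\{F^*\})}\norm{x-x^0}^2<\infty.
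\]
\end{assumption}

\section{The multiobjective proximal gradient method}\label{sec:method}
Given $\ell>0$, the method of~\cite{TFY19} computes
\begin{equation}\label{method}
x^{k+1}=\argmin_y\Phi_k(y),\qquad\Phi_k=\max_iM_i^k,
\end{equation}
where
\[
M_i^k(y)=\ip{\nabla f_i(x^k)}{y-x^k}+g_i(y)-g_i(x^k)+\frac\ell2\norm{y-x^k}^2.
\]
We put $d^k=x^{k+1}-x^k$. In terms of the \emph{kernels} $\phi_i=\frac\ell2\norm{\cdot}^2-f_i$, we have
\begin{equation}\label{model}
M_i^k(y)=F_i(y)-F_i(x^k)+B_{\phi_i}(y,x^k).
\end{equation}

\begin{definition}
In both classes below, $F_1,\dots,F_m$ are closed, proper, and convex, and the dimension $n$ is arbitrary.
\begin{enumerate}
\item In $\cP_m(L)$, each $\nabla f_i$ is $L$-Lipschitz and each $g_i$ is convex. For this class, we take $\ell\ge L>0$ and put $a=\ell-L$, $b=\ell+L$.
\item In $\cQ_m(\mu_-,\mu_+)$, where $\mu_-<\mu_+$, each $f_i$ has curvature in $[\mu_-,\mu_+]$, and $g_i=F_i-f_i$ need not be convex. For this class, we take $\ell>\max\{\mu_+,0\}$ and put $a=\ell-\mu_+$, $b=\ell-\mu_-$, $\kappa=b/a$.
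\end{enumerate}
For a class $\mathcal C$, let $W_k(\mathcal C,\ell)$ be the supremum of $u_0(x^k)/R$ over all problems in $\mathcal C$ and all starting points satisfying Assumption~\ref{asm} with $R>0$.
\end{definition}

The class $\cP_m(L)$ is the one in the statement of \cite[Theorem~5.2]{TFY23}. Its problems with concave $f_i$ form the class $\cQ_m(-L,0)$, for which $a=\ell$ and $\kappa=1+L/\ell$. In both classes the kernels have curvature in $[a,b]$. The function $\Phi_k$ is strongly convex, with modulus $\ell$ in $\cP_m$ and modulus $a$ in $\cQ_m$, so~\eqref{method} is well defined. Multiplying all $f_i$, $g_i$, and $\ell$ by a positive number preserves the iterates, and we use this to normalize $a$.

For a fixed $y\in\dom F$, we write
\[
e_k=\min_i\{F_i(x^k)-F_i(y)\},\qquad\Delta_k=e_k-e_{k+1},\qquad z^k=x^k-y.
\]
Clearly $\Delta_k\ge\min_i\{F_i(x^k)-F_i(x^{k+1})\}\ge-\Phi_k(x^{k+1})$. The next lemma collects the properties of one step.

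\begin{lemma}\label{lem:step}
Consider a problem of either class. For each $k$ there are weights $\lambda_i\ge0$ with sum one such that the following hold. Here $\bar\phi=\sum_i\lambda_i\phi_i$, and $\bar F$ equals $\sum_i\lambda_iF_i$ on $\dom F$ and $\infty$ elsewhere.
\begin{enumerate}
\item The point $x^{k+1}$ minimizes $\bar F-\bar F(x^k)+B_{\bar\phi}(\cdot,x^k)$, with value $\Phi_k(x^{k+1})$. The vector $p=\nabla\bar\phi(x^k)-\nabla\bar\phi(x^{k+1})$ belongs to $\partial\bar F(x^{k+1})$, and $e_{k+1}\le\ip p{z^{k+1}}$.
\item For every $i$,
\begin{align*}
F_i(x^k)-F_i(x^{k+1})&\ge\tfrac a2\norm{d^k}^2-\Phi_k(x^{k+1})\\
&\ge\tfrac a2\norm{d^k}^2+B_{\bar\phi}(x^k,x^{k+1})\ge a\norm{d^k}^2.
\end{align*}
\end{enumerate}
Moreover, if $\Phi_0$ is strongly convex with modulus $c$, then
\begin{equation}\label{first}
e_1+\frac c2\norm{z^1}^2\le\frac b2\norm{z^0}^2.
\end{equation}
\end{lemma}
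\begin{proof}
The convex inequalities $M_i^k<\Phi_k(x^{k+1})$, $i=1,\dots,m$, have no common solution in $\dom F$. By the theorem of the alternative~\cite[Theorem~21.1]{Roc70}, some convex combination of the $M_i^k$ is at least $\Phi_k(x^{k+1})$ on $\dom F$. Equality must hold at $x^{k+1}$. Since $\bar\phi$ is differentiable, we get $p\in\partial\bar F(x^{k+1})$, and so $e_{k+1}\le\bar F(x^{k+1})-\bar F(y)\le\ip p{z^{k+1}}$. This proves (i).

The first inequality of (ii) follows from~\eqref{model}, and the last from the curvature bound. The middle one holds because (i) gives
\[
-\Phi_k(x^{k+1})\ge-\ip p{d^k}-B_{\bar\phi}(x^{k+1},x^k)=B_{\bar\phi}(x^k,x^{k+1}).
\]
Finally, $e_1-e_0+\frac c2\norm{z^1}^2\le\Phi_0(x^1)+\frac c2\norm{z^1}^2\le\Phi_0(y)\le-e_0+\frac b2\norm{z^0}^2$.
\end{proof}

By (ii), every objective is nonincreasing along the iterates. Hence $e_k>0$ implies $y\in\Omega$. Assumption~\ref{asm} then provides, for each $\varepsilon>0$, a point $y'$ with $F(y')\le F(y)$ and $\norm{y'-x^0}^2\le R+\varepsilon$. Consequently, for $C>0$,
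\begin{equation}\label{reduce}
e_k\le C\norm{z^0}^2\text{ for all $y$ with }e_k>0\quad\Longrightarrow\quad u_0(x^k)\le CR.
\end{equation}

\begin{remark}\label{rem:classical}
The argument of~\cite{CT93} applies when one function corrects all the splittings. In $\cP_m(L)$, suppose that some $f_0$ with $L$-Lipschitz gradient makes all $f_i-f_0$ and $g_i+f_0$ convex, and let $\phi_0=\frac\ell2\norm{\cdot}^2-f_0$. Then $\Phi_k-\phi_0$ is convex and $B_{\phi_i}\le B_{\phi_0}$, so
\[
e_{k+1}-e_k+B_{\phi_0}(y,x^{k+1})\le\Phi_k(y)\le-e_k+B_{\phi_0}(y,x^k).
\]
Summation gives $u_0(x^k)\le(\ell+L)R/(2k)$. This covers convex $f_i$, with $f_0=0$, and the case $m=1$, with $f_0=f_1$.
\end{remark}

\section{Convergence rates}\label{sec:upper}
In general no distance to $y$ decreases along the iterates. We show instead that the distance grows at most like a negative power of $e_k$. The following elementary lemma turns such an estimate into a rate.

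\begin{lemma}\label{lem:rec}
Let $\gamma\in(0,1]$ and $C>0$. If $v_1,\dots,v_k\in(0,1]$ satisfy $C(v_j-v_{j+1})\ge v_{j+1}^{1+1/\gamma}$ for $j<k$, then $v_k\le((C+1)/k)^\gamma$.
\end{lemma}
\begin{proof}
Let $t_j=v_j^{-1/\gamma}\ge1$. Then $t_{j+1}/t_j\ge v_j/v_{j+1}\ge1+1/(Ct_{j+1})$, and hence $t_{j+1}-t_j\ge t_{j+1}/(Ct_{j+1}+1)\ge1/(C+1)$. Thus $t_k\ge k/(C+1)$.
\end{proof}

\subsection{The case of convex nonsmooth parts}
For $\cP_1(L)$, Remark~\ref{rem:classical} gives the exponent $1$. For arbitrary $m$, we show that the loss in the exponent is at most quadratic in the step size.

\begin{theorem}\label{thm:P}
Let $\ell\ge L$ and $\gamma=2\ell^2/(2\ell^2+L^2)$. For every problem in $\cP_m(L)$, the iterates~\eqref{method} satisfy
\[
u_0(x^k)\le\ell R\,(25/k)^{\gamma}\quad\text{for all }k\ge1.
\]
\end{theorem}
\begin{proof}
Fix $y$ with $e_k>0$ and let $j<k$. We write $x,x^+,d,z$ for $x^j,x^{j+1},d^j,z^j$, and apply Lemma~\ref{lem:step} to step $j$. Let $\bar f=\sum_i\lambda_if_i$ and $\bar g=\bar F-\bar f$. The function $\bar g$ is convex, and Lemma~\ref{lem:step}~(i) gives $\zeta=-\ell d-\nabla\bar f(x)\in\partial\bar g(x^+)$. Put
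\[
\Gamma=\bar g(x)-\bar g(x^+)+\ip\zeta d\ge0.
\]
Then $\Phi_j(x^+)=-\frac\ell2\norm d^2-\Gamma$, so Lemma~\ref{lem:step}~(ii) yields
\begin{equation}\label{decP}
\Delta_j\ge(\ell-L/2)\norm d^2+\Gamma.
\end{equation}

We now bound $e_{j+1}$ in two ways. Since $\norm{p+\ell d}\le L\norm d$, we have $\ip pd\le0$ and
\[
e_{j+1}\le\ip p{z+d}\le-\ell\ip dz+L\norm d\norm z.
\]
Next, for $t\in(0,1]$, the convexity of $\bar F$, the smoothness of $\bar f$, and the subgradient inequality for $\bar g$ give
\[
\bar F(x)-te_j\ge\bar F(x-tz)\ge\bar F(x)-\Gamma+t\ell\ip dz-\frac L2t^2\norm z^2.
\]
The infimum of $\Gamma/t+Lt\norm z^2/2$ over $t\in(0,1]$ is at most $\Gamma+\sqrt{2L\Gamma}\norm z$, and $e_{j+1}\le e_j-\Gamma$ by~\eqref{decP}. With $\varsigma=\min\{L\norm d,\sqrt{2L\Gamma}\}$, the two bounds and~\eqref{decP} therefore give
\begin{equation}\label{keyP}
e_{j+1}\le-\ell\ip dz+\varsigma\norm z,\qquad\varsigma^2\le\frac{L^2}\ell\Delta_j,\qquad\frac\ell2\norm d^2\le\Delta_j.
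\end{equation}

Let $V_j=\frac\ell2\norm{z^j}^2+2e_j$ and $\vartheta=L^2/(2\ell^2)=1/\gamma-1$. From~\eqref{keyP},
\[
V_{j+1}-V_j=\ell\ip dz+\frac\ell2\norm d^2-2\Delta_j\le\varsigma\norm z-e_j\le\frac{\varsigma^2\norm z^2}{4e_j}\le\vartheta\frac{\Delta_j}{e_j}V_j.
\]
Since $1+\vartheta t\le(1-t)^{-\vartheta}$ on $[0,1)$, the sequence $V_je_j^\vartheta$ is nonincreasing. From~\eqref{keyP} we also get
\begin{equation}\label{progP}
e_{j+1}^2\le(1+\sqrt2)^2\ell\Delta_j\norm z^2\le12V_j\Delta_j.
\end{equation}
Put $U=\ell\norm{z^0}^2$ and $v_j=e_j/U$. By~\eqref{first} with $c=\ell$, we have $e_1\le U$ and $V_1\le2U$. Hence $V_j\le2Uv_{j+1}^{-\vartheta}$ for $j\ge1$, and~\eqref{progP} gives $24(v_j-v_{j+1})\ge v_{j+1}^{2+\vartheta}$. Lemma~\ref{lem:rec} and~\eqref{reduce} finish the proof.
\end{proof}

\begin{remark}
If $\Omega$ is bounded, then~\eqref{progP} and Lemma~\ref{lem:rec} give $u_0(x^k)\le7\ell(\operatorname{diam}\Omega)^2/k$, in analogy with Nesterov's scalar bound~\cite{Nes13}. Section~\ref{sec:lower} shows that the squared diameter cannot be replaced by a multiple of $R$.
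\end{remark}

\subsection{The case of prescribed curvature}
For $\cQ_1(\mu_-,\mu_+)$, the argument of Remark~\ref{rem:classical} gives the bound $bR/(2k)$. For arbitrary $m$, the exponent $1$ is replaced by
\begin{equation}\label{gstar}
\gamma_*=\frac{2s_*}{1+s_*^2},\qquad s_*=\sqrt{2\kappa+2}-1.
\end{equation}

\begin{theorem}\label{thm:Q}
For every problem in $\cQ_m(\mu_-,\mu_+)$, the iterates~\eqref{method} satisfy
\[
u_0(x^k)\le\frac{bR}2\left(\frac{4\kappa}k\right)^{\gamma_*}\quad\text{for all }k\ge1.
\]
\end{theorem}
\begin{proof}
Normalize $a=1$, and write $s=s_*$ and $\vartheta=(s-1)^2/(2s)=1/\gamma_*-1$. Fix $y$ with $e_k>0$, apply Lemma~\ref{lem:step} to a step $j<k$, and write $d=d^j$. The function $h=\bar\phi-\frac12\norm{\cdot}^2$ has curvature in $[0,\kappa-1]$, and
\[
q=\nabla h(x^{j+1})-\nabla h(x^j)=-p-d.
\]
By Theorem~\ref{thm:interp}, both $B_h(x^j,x^{j+1})$ and $B_h(x^{j+1},x^j)$ are at least $\norm q^2/(2(\kappa-1))$. Their sum is $\ip qd$, so $\ip qd\ge\norm q^2/(\kappa-1)$. Together with Lemma~\ref{lem:step}~(ii), this gives
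\[
T:=\norm d^2+\frac{\norm q^2}{2(\kappa-1)}\le\min\{\Delta_j,-\ip pd\}.
\]
The definition of $s$ means that $\kappa-1-2(s-1)=(s-1)^2/2$. Therefore
\[
\norm{p+sd}^2=(s-1)^2\norm d^2-2(s-1)\ip qd+\norm q^2\le(s-1)^2T.
\]
It follows that every vector $z$ satisfies
\[
2\ip pz\ip dz\le\frac1{2s}\ip{p+sd}z^2\le\vartheta T\norm z^2.
\]
We apply this to $z(t)=z^{j+1}-td$ for $t\in[0,1]$. Since $\ip p{z(t)}\ge e_{j+1}+tT>0$, we obtain
\[
-\frac{\mathrm d}{\mathrm dt}\log\norm{z(t)}^2=\frac{2\ip d{z(t)}}{\norm{z(t)}^2}\le\frac{\vartheta T}{e_{j+1}+tT}.
\]
Integrating and using $e_{j+1}+T\le e_j$, we see that $\norm{z^j}^2e_j^\vartheta$ is nonincreasing.

Put $U=\frac\kappa2\norm{z^0}^2$ and $v_j=e_j/U$. By~\eqref{first}, $v_1\le1$ and $\norm{z^1}^2\le2U$. The Cauchy--Schwarz inequality gives $\norm p^2\le(2\kappa-1)T$, so
\[
e_{j+1}^2\le\norm p^2\norm{z^{j+1}}^2\le(2\kappa-1)\Delta_j\cdot2Uv_{j+1}^{-\vartheta}.
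\]
Thus Lemma~\ref{lem:rec} applies with $C=4\kappa-2$, and~\eqref{reduce} gives the claim.
\end{proof}

\section{Lower bounds}\label{sec:lower}
In this section $N$ denotes the number of iterations. By~\eqref{model}, a problem of $\cQ_m(\mu_-,\mu_+)$ can be specified through its objectives and kernels, by setting $f_i=\frac\ell2\norm{\cdot}^2-\phi_i$ and $g_i=F_i-f_i$.

\begin{lemma}\label{lem:real}
On a Hilbert space, let $\phi_i$ have curvature in $[a,b]$, and let $F_i$ be continuous and convex with $F_i(0)=0$ and $F_i>0$ elsewhere. Let $x^0,\dots,x^N$ be given, and define $M_i^k$ by~\eqref{model}. Suppose that for each $k<N$ some index $i$ satisfies
\[
\nabla\phi_i(x^k)-\nabla\phi_i(x^{k+1})\in\partial F_i(x^{k+1}),\qquad M_i^k(x^{k+1})=\max_lM_l^k(x^{k+1}).
\]
Then the restriction to the span of $x^0,\dots,x^N$ is a problem of $\cQ_m(\mu_-,\mu_+)$ whose iterates begin with these points. It satisfies Assumption~\ref{asm} with $R=\norm{x^0}^2$, and $u_0=\min_iF_i$.
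\end{lemma}
\begin{proof}
The point $x^{k+1}$ minimizes $M_i^k$, which lies below $\Phi_k$ and agrees with it there. Hence it minimizes $\Phi_k$, also on the span. Restriction preserves convexity, curvature bounds, and the values of $B_{\phi_i}$. The origin is the unique minimizer of every $F_i$, which gives $X^*=\{0\}$ and the last assertions.
\end{proof}

All our examples are built on one path, along which a convex function decreases while the distance to its minimizer grows. Let $\cH$ be the space of square-summable sequences indexed by $0,1,2,\dots$. For $\gamma\in(0,1)$, put
\[
\delta_k=(k+1)^{-1-\gamma},\quad E_k=\sum_{j\ge k}\delta_j,\quad w_j=\sqrt{\delta_{j-1}-\delta_j},\quad K=\sqrt{\frac6{\gamma(1-\gamma)}},
\]
and define
\begin{align*}
d^k&=(0,\dots,0,w_{k+1},w_{k+2},\dots),&x^k&=r^k+kd^k,\\
r^k&=(K,w_1,2w_2,\dots,kw_k,0,\dots),&p^k&=\sigma_kr^k-d^k,
\end{align*}
where $w_j$ occupies coordinate $j$ and $\sigma_k=(E_k+k\delta_k)/\norm{r^k}^2$. Then
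\[
x^{k+1}-x^k=d^k,\qquad\ip{d^j}{d^k}=\delta_{\max\{j,k\}},\qquad\ip{r^k}{d^j}=0\ \ (j\ge k).
\]
Every coordinate of $x^k$ is nonnegative and nondecreasing in $k$. Comparison with an integral gives $E_{k+1}\le(k+1)^{-\gamma}/\gamma\le E_k$.

\begin{lemma}\label{lem:path}
The path has the following properties.
\begin{enumerate}
\item $\ip{p^k}{x^j}\le E_j$ for all $j$ and $k$, with equality if $j\ge k$.
\item With $\nu=k+1$, we have
\[
\norm{r^k}^2\ge\frac{1+\gamma}{1-\gamma}\nu^{-\gamma}(\nu+2),\quad
\sigma_k\le\frac{1-\gamma}{\gamma(\nu+2)},\quad
\norm{\sigma_kr^k}^2\le\frac{1-\gamma^2}{\gamma^2}\frac{\nu\delta_k}{\nu+2}.
\]
In particular, $\norm{p^k}^2\le\delta_k/\gamma^2$.
\item If $l<j$ and $v=x^j-x^l$, then $\ip{r^l}v=0$, $0\le\ip{r^j}v\le2\norm v^2$, and
\[
\norm v^2=\sum_{l<t\le j}(2(t-l)-1)\delta_{t-1}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i): The choice of $\sigma_k$ gives $\ip{p^k}{x^k}=E_k$. Moreover, $\ip{p^k}{d^j}=-\delta_j$ for $j\ge k$, and $\ip{p^k}{d^j}\ge-\delta_k\ge-\delta_j$ for $j<k$. The claim follows by summation.

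(ii): Summing by parts and comparing with integrals, we get
\begin{align*}
\norm{r^k}^2&=K^2+\sum_{j=1}^\nu(2j-1)j^{-1-\gamma}-\nu^{1-\gamma}\\
&\ge K^2+\frac{2(\nu^{1-\gamma}-1)}{1-\gamma}-1-\frac1\gamma-\nu^{1-\gamma}\ge\frac{1+\gamma}{1-\gamma}(\nu^{1-\gamma}+2).
\end{align*}
This implies the first bound. The other two follow from $E_k+k\delta_k=E_{k+1}+\nu\delta_k\le\nu^{-\gamma}(1+\gamma)/\gamma$ and $\norm{\sigma_kr^k}^2=\sigma_k(E_k+k\delta_k)$.

(iii): The two identities follow from $v=d^l+\dots+d^{j-1}$. Since $tw_t^2\le2\delta_{t-1}$, we have $0\le\ip{r^j}v=\sum_{l<t\le j}t(t-l)w_t^2\le2\norm v^2$.
\end{proof}

\subsection{The case of two objectives}
By Remark~\ref{rem:classical}, a single splitting always gives the rate $O(1/k)$. We now show that two splittings of the same convex function can destroy it.

\begin{theorem}\label{thm:two}
Let $m\ge2$, $N\ge1$, and $\gamma=2\sqrt\kappa/(1+\kappa)$.
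\begin{enumerate}
\item We have $W_N(\cQ_m(\mu_-,\mu_+),\ell)\ge\frac16a(1-\gamma)(N+1)^{-\gamma}$.
\item If $\ell\ge L$ and $\kappa=1+L/\ell$, then $W_N(\cQ_m(-L,0),\ell)\ge\frac1{72}\ell N^{-\gamma}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since objectives can be repeated, we may take $m=2$. Normalize $a=1$, and put $A=(\kappa-1)/(\kappa+1)$ and $\beta=1+A$. Then $1-\gamma^2=A^2$ and $\beta/\gamma=\sqrt\kappa$.

We first construct the kernels. Fix $i\in\{1,2\}$. Let $G^k=\beta\sigma_kr^k$ if $k\equiv i\pmod2$, and $G^k=0$ otherwise. We seek $h_i$ with curvature in $[0,\kappa-1]$ such that
\[
h_i(x^k)=\frac A2\norm{x^k}^2,\qquad\nabla h_i(x^k)=Ax^k+G^k\quad\text{for all }k.
\]
Since $\kappa-1=A+\kappa A$, the condition of Theorem~\ref{thm:interp} reads
\begin{equation}\label{interp2}
\norm{G^j-G^l}^2+2A\ip{G^j+\kappa G^l}v\le\kappa A^2\norm v^2,\qquad v=x^j-x^l,\quad j\ne l.
\end{equation}
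Let $\nu=\max\{j,l\}+1$. By Lemma~\ref{lem:path}~(iii), $\norm v^2\ge\max\{\delta_j,\delta_l\}$. If both $G^j$ and $G^l$ are nonzero, then $|j-l|\ge2$ and $\norm v^2\ge\delta_j+\delta_l$. As $\ip{G^j}{G^l}\ge0$, Lemma~\ref{lem:path}~(ii) gives
\[
\norm{G^j-G^l}^2\le\kappa A^2\frac\nu{\nu+2}\norm v^2.
\]
The second term of~\eqref{interp2} is nonpositive if $j<l$. If $j>l$, it is at most
\[
4A\beta\sigma_j\norm v^2\le\frac{4\sqrt\kappa A^3}{\nu+2}\norm v^2\le\frac{2\kappa A^2}{\nu+2}\norm v^2,
\]
where we used $1-\gamma\le A^2$ and $2A\le\sqrt\kappa$. Thus~\eqref{interp2} holds and $h_i$ exists. The kernels $\phi_i=\frac12\norm{\cdot}^2+h_i$ satisfy
\begin{equation}\label{kern2}
\begin{aligned}
B_{\phi_i}(x^{k+1},x^k)&=\beta\delta_k/2&&\text{for }i=1,2,\\
\nabla\phi_i(x^k)-\nabla\phi_i(x^{k+1})&=\beta p^k&&\text{for }i\equiv k\pmod2.
\end{aligned}
\end{equation}

For an integer $J\ge1$, let $\eta=E_J/\norm{x^J}$ and
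\[
F_1(x)=F_2(x)=\Psi(x):=\beta\max\Bigl\{\eta\norm x,\ \max_{k<J}\ip{p^k}x\Bigr\}.
\]
By Lemma~\ref{lem:path}~(i), $\Psi(x^j)=\beta E_j$ for $j\le J$, and $\beta p^k\in\partial\Psi(x^{k+1})$ for $k<J$. By~\eqref{kern2}, Lemma~\ref{lem:real} applies to $x^0,\dots,x^J$, with $R=K^2$ and $u_0=\Psi$. Taking $J=N$ proves (i).

For (ii), we have $\ell=a=1$ and $\kappa\le2$, so $\gamma>0.94$ and $\beta\le4/3$. Suppose first that $(1-\gamma)N\ge1$, and take $J=\lceil2(1-\gamma)N\rceil\le N$. The span of $x^0,\dots,x^J$ contains $d^k$ and $p^k$ for $k<J$. From $\norm{x^J}^2\ge\frac{1+\gamma}{1-\gamma}J^{1-\gamma}$ and $E_J\le J^{-\gamma}/\gamma$, we get
\begin{equation}\label{eta}
4\eta^2<\delta_{J-1},\qquad N\beta\eta^2\le E_J/2.
\end{equation}
We claim that $\Psi=\beta\eta\norm{\cdot}$ at $x^J$ and at all later iterates of the method. This is true at $x^J$. Suppose that it holds at an iterate $x$, and let $x^+=x+d$ be the next one. By Lemma~\ref{lem:step}~(ii),
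\begin{equation}\label{slow}
\norm d^2\le\Psi(x)-\Psi(x^+)\le\beta\eta\norm d.
\end{equation}
Hence the vector $p\in\partial\Psi(x^+)$ of Lemma~\ref{lem:step} has $\norm p\le\kappa\norm d\le2\beta\eta$. If $\Psi(x^+)>\beta\eta\norm{x^+}$, then $p$ is a convex combination of the $\beta p^k$, $k<J$. This gives $\ip p{d^{J-1}}=-\beta\delta_{J-1}$ and $\norm p\ge\beta\sqrt{\delta_{J-1}}$, contrary to~\eqref{eta}. The claim follows.

By~\eqref{slow}, each step taken from $x^J$ onward lowers $\Psi$ by at most $\beta^2\eta^2$. By~\eqref{eta}, the merit function at iteration $N$ is then at least $\beta E_J/2$. Since $J+1\le4(1-\gamma)N$ and $t^t>2/3$ for $t>0$, we conclude that
\[
W_N\ge\frac{1-\gamma}{12}(J+1)^{-\gamma}\ge\frac{(1-\gamma)^{1-\gamma}}{48}N^{-\gamma}\ge\frac{N^{-\gamma}}{72}.
\]

If $(1-\gamma)N<1$, then $N^{1-\gamma}\le N^{1/N}\le2$. In this case we take $n=1$, $f_i=0$, $g_i(x)=|x|/(2N)$, and $x^0=1$, which gives $u_0(x^N)=1/(4N)\ge N^{-\gamma}/8$.
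\end{proof}

\begin{remark}
The dimension of these examples grows with $N$. On $\cH$ itself, the same kernels and $F_1=F_2=\beta\sup_k(\ip{p^k}{\cdot})_+$ give a single problem whose iterates are the whole path. Although the origin minimizes both objectives, we then have $u_0(x^k)=\Theta(k^{-\gamma})$ and $\norm{x^k}\to\infty$.
\end{remark}

Combining this theorem with Theorem~\ref{thm:P}, we obtain the performance of the best step size.

\begin{corollary}
For all $m\ge2$, $\ell\ge L$, and $N\ge1$,
\[
\frac\ell{72}N^{-1+L^2/(18\ell^2)}\le W_N(\cP_m(L),\ell)\le25\,\ell N^{-1+L^2/(2\ell^2+L^2)}.
\]
Consequently, for $N\ge2$ and with absolute constants,
\[
\inf_{\ell>L}W_N(\cP_m(L),\ell)=\Theta\left(\frac{L\sqrt{\log N}}N\right).
\]
\end{corollary}
\begin{proof}
We have $\cQ_m(-L,0)\subseteq\cP_m(L)$, and the exponent in Theorem~\ref{thm:two}~(ii) satisfies
\[
1-\gamma\ge\frac{1-\gamma^2}2=\frac{L^2}{2(2\ell+L)^2}\ge\frac{L^2}{18\ell^2}.
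\]
This and Theorem~\ref{thm:P} give the first claim. For the second, use $\exp(t)\ge\sqrt t$ with $t=L^2\log N/(18\ell^2)$ in the lower bound, and take $\ell=L\sqrt{1+\log N}$ in the upper bound.
\end{proof}

\subsection{The case of many objectives}
Since $s_*>\sqrt\kappa$, the exponent~\eqref{gstar} is strictly smaller than that of Theorem~\ref{thm:two}. We now show that it is the correct one. In the examples, all objectives but one decrease only as fast as the subproblem forces them to.

\begin{theorem}\label{thm:many}
Write $\cQ_m=\cQ_m(\mu_-,\mu_+)$.
\begin{enumerate}
\item There is $c>0$, depending only on $\kappa$, such that $W_N(\cQ_N,\ell)\ge caN^{-\gamma_*}$ for all $N\ge1$. Hence $\sup_mW_N(\cQ_m,\ell)=\Theta(N^{-\gamma_*})$.
\item For every $\gamma\in(\gamma_*,1)$ there are $m$ and $c>0$, depending only on $\kappa$ and $\gamma$, such that $W_N(\cQ_m,\ell)\ge caN^{-\gamma}$ for all $N\ge1$.
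\end{enumerate}
\end{theorem}
\begin{proof}
We begin with a construction common to both parts. For $s>1$, let
\[
\gamma=\frac{2s}{1+s^2},\qquad\omega=\frac{s(s+1)}{1+s^2}>1,\qquad\beta=\frac{3s-1}{s+1}>1.
\]
Direct calculation gives
\begin{equation}\label{ident}
s(\gamma+\omega-1)=\beta\omega,\qquad s\gamma=\frac{1+\beta}2\omega>1,\qquad\frac{s^2-\beta}{\beta-1}=\frac{(s+1)^2}2-1.
\end{equation}
Take the path with this $\gamma$, and mutually orthogonal vectors $\xi^k\in\cH$ with $\norm{\xi^k}^2=(\omega-1)\delta_k$. In $\cH\times\cH$, define
\[
X^k=\Bigl(x^k,\sum_{j\ge k}\xi^j\Bigr),\qquad D^k=X^{k+1}-X^k=(d^k,-\xi^k),\qquad P^k=s(\gamma p^k,\xi^k).
\]
Lemma~\ref{lem:path} and~\eqref{ident} give
\begin{equation}\label{lift}
\norm{D^k}^2=\omega\delta_k,\qquad\ip{P^k}{D^k}=-\beta\omega\delta_k,\qquad\norm{P^k}^2\le s^2\omega\delta_k.
\end{equation}
Let $\psi(t)=\frac12(t_+)^2-\frac12((t-1)_+)^2$ be the one-sided Huber function. For $\alpha\in(0,1]$, put $q^k=-P^k-\alpha D^k$, $\tau_k=\ip{q^k}{D^k}>0$, and
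\[
H_k(X)=\tau_k\,\psi\bigl(\ip{q^k}{X^{k+1}-X}/\tau_k\bigr).
\]
The function $\phi=\frac\alpha2\norm{\cdot}^2+H_k$ satisfies
\begin{equation}\label{active}
\nabla\phi(X^k)-\nabla\phi(X^{k+1})=P^k,\qquad B_\phi(X^{k+1},X^k)=-\tfrac12\ip{P^k}{D^k}.
\end{equation}
Its curvature is at least $\alpha$ and, by~\eqref{lift}, at most
\begin{equation}\label{curv}
\alpha+\frac{\norm{q^k}^2}{\tau_k}\le\frac{s^2-\alpha\beta}{\beta-\alpha}.
\end{equation}

(i): Normalize $a=1$, and take $s=s_*$ and $\alpha=1$. By~\eqref{ident}, the right-hand side of~\eqref{curv} equals $\kappa$. We index the objectives by $i=0,\dots,N-1$. The points $X^0,\dots,X^N$ are linearly independent, so for any $\Lambda>0$ there are vectors $Q^i$ with $\ip{Q^i}{X^j}=\Lambda(i-j)_+$ for $j\le N$. Define
\[
\phi_i=\tfrac12\norm{\cdot}^2+H_i,\qquad F_i(X)=\max\{\eta\norm X,\ip{P^i}X,\ip{Q^i}X\},
\]
where $\eta>0$ satisfies $\eta\norm{X^j}\le s\gamma E_N$ for $j\le N$. Then $F_i(X^j)=\ip{P^i}{X^j}\ge s\gamma E_j$ for $i\le j\le N$.

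We check the conditions of Lemma~\ref{lem:real} at step $k$ with the index $k$. We have $P^k\in\partial F_k(X^{k+1})$, and~\eqref{active} gives $M_k^k(X^{k+1})=-\beta\omega\delta_k/2$. For $i<k$, note that $\ip{q^i}{D^j}=(s\gamma-1)\delta_j>0$ whenever $j>i$. Hence $H_i$ vanishes on the segment $[X^k,X^{k+1}]$, and
\[
M_i^k(X^{k+1})=-s\gamma\delta_k+\omega\delta_k/2=-\beta\omega\delta_k/2.
\]
For $i>k$, we have $M_i^k(X^{k+1})\to-\infty$ as $\Lambda\to\infty$. Thus the lemma applies for large $\Lambda$. It gives $u_0(X^N)\ge s\gamma E_N\ge(N+1)^{-\gamma_*}$, while $R=\norm{X^0}^2$ depends only on $\kappa$. The matching upper bound is Theorem~\ref{thm:Q}.

(ii): We reuse each objective every $m$ steps. Choose $s\in(1,s_*)$ with $\gamma=2s/(1+s^2)$. Since $(s+1)^2/2-1<\kappa$, we can normalize so that $a<1$ and $(s+1)^2/2-1<b$. Fix $\alpha\in(a,1)$ so close to $1$ that the right-hand side of~\eqref{curv} is less than $b$. We use only the steps $k\in I=\{m^2,\dots,m^2+N-1\}$. Below, congruences are modulo $m$, and $o(1)$ refers to $m\to\infty$, uniformly in $N$ and in all indices.

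Replace the points by
\[
X^k=\Bigl(x^k,\ \sum_{t=0}^{m-1}\Bigl(1-\frac t{m-1}\Bigr)\xi^{k+t}\Bigr).
\]
Keep $P^k$, and define $D^k=X^{k+1}-X^k$, $q^k$, $\tau_k$, and $H_k$ from the new points. Then
\[
D^k=(d^k,-\xi^k)+\frac1{m-1}\sum_{t=1}^{m-1}(0,\xi^{k+t}).
\]
The added term is orthogonal to $P^k$ and has squared norm $o(1)\delta_k$. Hence $\ip{P^k}{D^k}=-\beta\omega\delta_k$ and~\eqref{active} remain valid. Also $\norm{D^k}^2=(\omega+o(1))\delta_k$, and~\eqref{curv} holds up to $o(1)$.

For $i=0,\dots,m-1$, let $Q^i=s(\gamma p^0,\sum_{k\equiv i}\xi^k)$ and
\[
F_i(X)=\max\Bigl\{\eta\norm X,\ \ip{Q^i}X,\ \max_{k\in I,\,k\equiv i}\ip{P^k}X\Bigr\}.
\]
For $k\equiv i$, Lemma~\ref{lem:path}~(i) gives $\ip{P^k}{X^j}\le\ip{Q^i}{X^j}$, with equality for $j=k$ and $j=k+1$. If $\eta>0$ is small, we thus have $F_i(X^j)=\ip{Q^i}{X^j}\ge s\gamma E_j$ at all $N+1$ points. Moreover, for $k\in I$,
\begin{equation}\label{values}
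\begin{aligned}
&P^k\in\partial F_i(X^{k+1}),\quad F_i(X^{k+1})-F_i(X^k)=-\beta\omega\delta_k&&\text{if }k\equiv i,\\
&F_i(X^{k+1})-F_i(X^k)=(-s\gamma+o(1))\delta_k&&\text{if }k\not\equiv i.
\end{aligned}
\end{equation}

To define the kernels, fix a smooth function $\chi\colon[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Let
\[
\rho_k=\frac m4\sqrt{\delta_k},\qquad\chi_k(X)=\chi\left(\frac{\norm{X-X^{k+1}}}{\rho_k}\right),\qquad
\phi_i=\frac\alpha2\norm{\cdot}^2+\sum_{k\in I,\,k\equiv i}\chi_kH_k.
\]
For large $m$, the following three facts hold.

First, the coordinates of $x^j$ are monotone in $j$, so two points of the polygonal path with the steps $j,\dots,j+m-1$ between them are at distance at least $m\sqrt{\delta_{j+m-1}}$. Since $\delta_{k+m}>\delta_k/4$, the supports of the $\chi_k$ with $k\equiv i$ are disjoint, and the support of $\chi_k$ misses $[X^j,X^{j+1}]$ when $|j-k|>m$. Also $\chi_k=1$ near $[X^k,X^{k+1}]$, so $\phi_i$ satisfies~\eqref{active} for $k\in I$ with $k\equiv i$.

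Second, on the support of $\chi_k$ we have $\norm{\nabla H_k}\le\norm{q^k}$ and $|H_k|\le\norm{q^k}\rho_k$. Along any line with unit speed, the product rule therefore gives, almost everywhere,
\begin{equation}\label{cutoff}
(\chi_kH_k)''=\chi_kH_k''+O(\norm{q^k}/\rho_k)=\chi_kH_k''+o(1).
\end{equation}
By the choice of $\alpha$ and the disjointness of the supports, $\phi_i$ has curvature in $[a,b]$.

Third, let $j,k\in I$ with $0<|j-k|\le m$. Then $\norm{d^j-d^k}^2=|\delta_j-\delta_k|=o(1)\delta_k$, so $D^j$ differs from $(d^k,-\xi^j)$ by a vector of norm $o(1)\sqrt{\delta_k}$. Thus
\[
\ip{q^k}{D^j}=(s\gamma-\alpha+o(1))\delta_k>0.
\]
On $[X^j,X^{j+1}]$, the argument of $\psi$ in $H_k$ is therefore at most $0$ if $j>k$, and at least $1$ if $j<k$. In both cases $H_k$ is affine on that segment.

The first and third facts and~\eqref{cutoff} give $B_{\phi_i}(X^{k+1},X^k)=(\alpha+o(1))\omega\delta_k/2$ for $k\not\equiv i$. With~\eqref{ident}, \eqref{active}, and~\eqref{values}, we obtain
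\[
M_i^k(X^{k+1})=
\begin{cases}
-\beta\omega\delta_k/2,&k\equiv i,\\
-(\beta+1-\alpha+o(1))\,\omega\delta_k/2,&k\not\equiv i.
\end{cases}
\]
Since $\alpha<1$, Lemma~\ref{lem:real} applies for a sufficiently large $m$ that does not depend on $N$. After $N$ steps from $X^{m^2}$, the merit function is at least $s\gamma E_{m^2+N}\ge(m^2+N+1)^{-\gamma}$. As $R=\norm{X^{m^2}}^2$ does not depend on $N$, this proves (ii).
\end{proof}

\section{Conclusion}\label{sec:conc}
When only the objectives are convex, the multiobjective proximal gradient method does not inherit the scalar rate. For two or more objectives, the worst-case exponent falls below $1$ by an amount of order $L^2/\ell^2$, and the best admissible constant step size gives $\Theta(\sqrt{\log k}/k)$. For smooth parts with prescribed curvature, including the concave ones of DC algorithms, the exact exponent uniformly in $m$ is $\gamma_*$.

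We have not determined the exact exponent for the whole class $\cP_m(L)$, nor that of $\cQ_m$ for a fixed $m\ge2$. The latter lies between $\gamma_*$ and $2\sqrt\kappa/(1+\kappa)$, that is, between $0.934$ and $0.943$ when $\kappa=2$, and it tends to $\gamma_*$ as $m\to\infty$. Our lower bounds also leave open the worst case in a fixed dimension.

\end{document}
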